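\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Xin}{\mathcal{X}_{in}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{From ResNet to Neural ODE:\\ The Optimal Error Set for Safety Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Error Set between Neural ODE and ResNet}
\institute{}
\maketitle

\begin{abstract}
A residual network (ResNet) can stand in for a neural ordinary differential equation (neural ODE) in safety verification once the difference between their outputs is enclosed in a set. Sayed, Meyer and Ghazel obtain such a set for smooth networks from a reachable tube of the neural ODE. We give an enclosure that needs neither smoothness nor a tube, and we prove that it is optimal. It is an explicit solid of revolution, determined by the residual at the input and by the Lipschitz and one-sided Lipschitz constants of the network. No smaller convex set is valid for all networks with these data, and when the Lipschitz constant is at most one, every point of the set occurs as an error. We deduce the sharp error bound for ResNets with several blocks and a verification procedure that analyzes only the ResNet. The procedure certifies a fixed-point attractor benchmark by hand computation.

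\keywords{Neural ODE, ResNet, Optimal error bound, Safety verification, Quadratic constraints}
\end{abstract}

\section{Introduction}

A residual block $u\mapsto u+f(u)$~\cite{he} is one Euler step of the neural ODE $\dot x=f(x)$~\cite{chen}. A set containing the difference $\varepsilon_f(u)$ between the outputs of the two models therefore transfers safety certificates from one to the other. This use of one model as a verification proxy is due to Sayed, Meyer and Ghazel~\cite{sayed}. Their main theorem encloses the error in an over-approximation of the values of $\frac12f'(x)f(x)$ on the reachable tube of the neural ODE.

That theorem leaves several questions open. It assumes a continuously differentiable $f$ and a single block, with ReLU activations and multiple blocks left for future work. It needs the tube, and hence a reachability analysis of the model that the proxy should replace. It also gives no indication of how small an error set can be.

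We address these questions together. Suppose that $f$ has Lipschitz constant $L$ and one-sided Lipschitz constant $\mu\in[0,L]$, where $\mu=L$ is always allowed, and consider the planar set
\[
K=\conv\Big\{\frac{e^z-1-z}{z}\ \Big|\ z\in\CC,\ |z|\le L,\ \re z\le\mu\Big\}.
\]
We prove that $\varepsilon_f(u)$ lies in the solid obtained by scaling $K$ by $\|f(u)\|$, laying its real axis along $f(u)$, and rotating it about that axis. Our contributions are the following.
\begin{itemize}
\item[$\bullet$] This solid is exactly the convex hull of the possible errors, in every dimension $n\ge2$ and for every $L$. For $L\le1$, which covers invertible ResNets~\cite{behrmann}, it is exactly the set of possible errors (Theorem~\ref{thm:main}).
\item[$\bullet$] We obtain the sharp error bound for any number of blocks (Theorem~\ref{thm:deep}). For one dissipative block ($\mu=0$) it is at most $1.26\,\|f(u)\|$ whatever $L$ is, while the set of~\cite{sayed} can have radius $\frac L2\|f(u)\|$.
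\item[$\bullet$] We derive a verification proxy that runs no reachability analysis on the neural ODE (Theorem~\ref{thm:sound}). When a tube is available, it can be added to give an enclosure that is never larger than a convex enclosure of~\cite{sayed} (Corollary~\ref{cor:tube}).
\end{itemize}

\paragraph{Related work.}
Besides~\cite{sayed}, scalar bounds between the two models appear in~\cite{sander,kuehn}, where they come from the classical convergence analysis of Euler's method. Error bounds with a one-sided Lipschitz constant go back to Dahlquist and Lozinskii, see~\cite[Sect.~I.10]{hairer}, and underlie the guaranteed Euler method of~\cite{lecoent,jerray}. All of these scalar bounds describe balls centered at the Euler iterate. We compare with them in Section~\ref{sec:compare}.

Several ingredients of our proof come from elsewhere. Representing a class of nonlinear maps by a planar region is the idea of the scaled relative graph~\cite{ryu}. For linear maps, von Neumann's inequality~\cite{neumann} bounds an analytic function of an operator by its values on a disc, and Theorem~\ref{thm:main} can be read as a nonlinear counterpart for the function $(e^z-1-z)/z$. Planar rotations are also extremal in Yorke's bound on periods~\cite{yorke}. Certifying a worst case by a weighted sum of quadratic inequalities is the method of performance estimation~\cite{drori}, and we control the resulting quadratic form with Picone's classical substitution. To our knowledge, the weights constructed below and the determination of the error set are new.

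\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} introduces the models and the two problems. Section~\ref{sec:approach} derives the optimal error set, extends the bound to several blocks and applies it to verification. Section~\ref{sec:num} treats the benchmark of~\cite{sayed}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Models and assumptions}

Let $n\ge2$, and equip $\R^n$ with any inner product $\ip{\cdot}{\cdot}$ and its norm. For $f:\R^n\to\R^n$, let $\Phi(t,u)$ be the solution of the neural ODE
\begin{equation}
\dot x=f(x),\qquad x(0)=u.
\label{eq:ode}
\end{equation}
The associated ResNet returns $u+f(u)$, and the error between the models is
\[
\varepsilon_f(u)=\Phi(1,u)-u-f(u).
\]
Given $\tau\in\R$, $L>0$ and $\mu\in(\tau-L,\tau+L]$, we write $\F=\F(\tau,L,\mu)$ for the class of all $f$ such that, for all $x,x'$,
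\begin{equation}
\begin{aligned}
\|f(x)-f(x')-\tau(x-x')\|&\le L\|x-x'\|,\\
\ip{f(x)-f(x')}{x-x'}&\le\mu\|x-x'\|^2.
\end{aligned}
\label{eq:class}
\end{equation}
The shift $\tau$ accounts for a linear term $\tau x$ in the network. The second inequality is redundant when $\mu=\tau+L$. Lipschitz constants can be certified from the weights, for instance by semidefinite programming~\cite{fazlyab}.

\begin{assumption}
\label{ass}
Either $L\le1$, or both $\tau\ge0$ and $\mu\ge0$.
\end{assumption}

This assumption excludes no Lipschitz network, since every $L$-Lipschitz $f$ belongs to $\F(0,L,L)$. In particular, ReLU activations are allowed.

\subsection{Problem definition}

For an input set $\Xin$, the set to be enclosed is $\mathcal R_\varepsilon(\Xin)=\{\varepsilon_f(u)\mid u\in\Xin\}$, as in~\cite{sayed}. Evaluating the ResNet at $u$ reveals the residual $f(u)$. We ask for everything that this vector and the constants in~\eqref{eq:class} imply about the error.

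\begin{problem}[Optimal Error Bounding]
\label{pb:error}
For $v\in\R^n$, find the smallest convex set containing
$\E(v)=\{\varepsilon_f(u)\mid f\in\F,\ f(u)=v\}$.
\end{problem}

By translation, $\E(v)$ does not depend on $u$. Clearly $\E(0)=\{0\}$.

\begin{problem}[Verification without a Tube]
\label{pb:verif}
Given $\Xin$ and a safe set $\mathcal X_s$, certify $\Phi(1,\Xin)\subseteq\mathcal X_s$ using only~\eqref{eq:class} and an analysis of the ResNet on $\Xin$.
\end{problem}

The answer uses the entire function
\[
\psi(z)=\frac{e^z-1-z}{z}=z\int_0^1(1-t)e^{zt}\,dt,\qquad \psi'(z)=\int_0^1te^{zt}\,dt,
\]
and the compact planar sets
\[
D=\{z\in\CC\mid|z-\tau|\le L,\ \re z\le\mu\},\qquad K=\conv\psi(D).
\]
We view $\CC$ as a Euclidean plane, with $\ip ab=\re(\bar ab)$. For a compact $Z\subset\CC$ symmetric about the real axis, its revolution about $v$ is
\[
Z\odot v=\{(\re\zeta)\,v+(\im\zeta)\,v'\mid\zeta\in Z,\ v'\perp v,\ \|v'\|=\|v\|\}.
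\]
A solid of revolution with a concave profile is convex. It follows that $\conv(Z\odot v)=(\conv Z)\odot v$.

\section{Proposed approach}
\label{sec:approach}

We first compute the errors of a family of affine fields, whose trajectories are logarithmic spirals. We then show that, in any given direction, no nonlinear trajectory ends further out than the best of these spirals.

\subsection{Spirals and quadratic constraints}
\label{sec:spirals}

Let $v\ne0$ and $z\in D$. Identify a plane containing $v$ with $\CC$, so that $v/\|v\|$ corresponds to $1$. Let $M_z$ act as multiplication by $z$ on this plane and by $\re z$ on its orthogonal complement. The affine field
\begin{equation}
f(x)=v+M_z(x-u)
\label{eq:affine}
\end{equation}
belongs to $\F$, and it can be written as a ReLU network. Its trajectory from $u$ is $u+\|v\|X(t)$, where
\[
X(t)=\int_0^te^{zs}\,ds.
\]
Since $X(1)-1=\psi(z)$, we obtain
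\begin{equation}
\psi(D)\odot v\subseteq\E(v).
\label{eq:inner}
\end{equation}

For the converse, fix a point $z=\alpha+i\omega\in\partial D$ with $0<\omega<2\pi$, and an outer normal $\nu=e^{i\vartheta}$ to $D$ at $z$, with $0\le\vartheta<\pi$. We call $(z,\vartheta)$ a \emph{boundary pair}. Put $\sigma=\im\nu/\omega\ge0$ and define the quadratic form
\[
c(a,b)=\sigma\big(\omega^2\|a\|^2-\|b-\alpha a\|^2\big)-2\re\nu\,\ip{a}{b-\alpha a}.
\]
This expression is real-linear in $\nu$. It equals $2(\alpha\|a\|^2-\ip ab)$ for $\nu=1$, and $|z-\tau|^2\|a\|^2-\|b-\tau a\|^2$ for $\nu=z-\tau$. An outer normal is a nonnegative combination of $1$, present only if $\alpha=\mu$, and of $z-\tau$, present only if $|z-\tau|=L$. Hence~\eqref{eq:class} gives $c(x-x',f(x)-f(x'))\ge0$.

Now let $f\in\F$, $v=f(u)\ne0$, and $x(t)=(\Phi(t,u)-u)/\|v\|$. The velocity $\dot x$ is Lipschitz on $[0,1]$. We apply the last inequality to the states at times $t$ and $0$, and then at times $t+\delta$ and $t$, dividing by $\delta^2$ and letting $\delta\to0$. For almost every $t$, this yields
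\begin{equation}
c\big(x(t),\dot x(t)-\dot x(0)\big)\ge0,\qquad c\big(\dot x(t),\ddot x(t)\big)\ge0.
\label{eq:constraints}
\end{equation}
Both are equalities for the spiral $X$, because $\dot X-1=zX$, $\ddot X=z\dot X$ and $c(a,za)=0$ for $a\in\CC$.

\subsection{Weighting the constraints}
\label{sec:weights}

We combine the inequalities~\eqref{eq:constraints} into one. Define
\begin{gather*}
P(t)=\im X(t)=\int_0^te^{\alpha s}\sin\omega s\,ds,\qquad
S(t)=\int_0^te^{-\alpha s}\sin\omega s\,ds,\\
N=\nu\,\psi'(z).
\end{gather*}
Suppose that $S>0$ on $(0,1]$, and set
\[
h(t)=\frac1{S(t)}\int_0^tS(s)\,ds,\qquad
\lambda_1=\omega e^{-2\alpha t}\frac hS,\qquad
\lambda_2=e^{-2\alpha t}\big(h(1)-h\big).
\]
As $S(t)=\omega t^2/2+O(t^3)$, the function $h$ is smooth on $[0,1]$ with $h(0)=0$, and $\lambda_1=O(1/t)$. Also $\dot h=1-h\dot S/S$. On curves with $x(0)=0$ and Lipschitz derivative, we may thus define the quadratic form
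\[
Q(x)=\int_0^1\Big(\lambda_1\,c\big(x,\dot x-\dot x(0)\big)+\lambda_2\,c(\dot x,\ddot x)\Big)dt.
\]
We write $Q(\cdot,\cdot)$ and $c(\cdot\,;\cdot)$ for the associated symmetric bilinear forms. Both split into sums over orthonormal coordinates. A \emph{perturbation} is a curve $w$ with Lipschitz derivative and $w(0)=\dot w(0)=0$. The weights are chosen so that the first variation of $Q$ at the spiral depends only on the endpoint.

\begin{lemma}[First variation]
\label{lem:first}
If $S>0$ on $(0,1]$, then $h$ is nondecreasing, so that $\lambda_1,\lambda_2\ge0$. Moreover, every perturbation $w:[0,1]\to\CC$ satisfies
\[
Q(X,w)=-C\ip{N}{w(1)},\qquad\text{where } C=\omega e^{-2\alpha}/S(1)>0.
\]
\end{lemma}

\begin{proof}
If $b>0$ is log-concave on an interval $(0,T)$, then
\[
\frac1{b(t)}\int_0^tb(s)\,ds=\int_0^t\frac{b(t-s)}{b(t)}\,ds
\]
is nondecreasing in $t$. Equivalently, the primitive of $b$ vanishing at $0$ is log-concave. Applying this on $(0,\pi/\omega)$ to $\dot S$, and then to $S$, shows that $h$ is nondecreasing there. For $\pi/\omega\le t\le1$ we have $\dot S\le0$, hence $\dot h\ge1$.

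Expanding the definition of $c$ gives, for $a,a',b'\in\CC$,
\[
c(a,za\,;a',b')=\ip{\nu\bar za}{a'}-\ip{\nu a}{b'}.
\]
We integrate the $\lambda_2$ term of $Q(X,w)$ by parts. The boundary terms vanish because $\lambda_2(1)=0$ and $w(0)=\dot w(0)=0$, and so
\[
Q(X,w)=\int_0^1\big(\ip{\nu\bar zG}{w}-\ip{\nu G}{\dot w}\big)dt,\qquad
G=\lambda_1X-\frac{d}{dt}(\lambda_2\dot X).
\]
Let $Y=e^{-zt}X=\int_0^te^{-zs}ds$. Then $\omega Y=\dot S+\bar zS$, since both sides vanish at $0$ and have the same derivative. Using $z-2\alpha=-\bar z$, we find
\[
e^{\bar zt}G=\frac hS(\dot S+\bar zS)+\dot h+\bar z\big(h(1)-h\big)=1+\bar zh(1).
\]
Thus $\dot G=-\bar zG$, and $Q(X,w)=-\ip{\nu G(1)}{w(1)}$. Finally,
\[
S(1)\big(1+\bar zh(1)\big)=\omega\int_0^1Y\,dt=\omega e^{-z}\psi'(z),
\]
which gives $G(1)=C\psi'(z)$. \qed
\end{proof}

The form $Q$ is indefinite in general. The following conditions make it nonpositive on perturbations.

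\begin{definition}
\label{def:adm}
A boundary pair is \emph{admissible} if $\im N\ge0$, both $S$ and $P$ are positive on $(0,1]$, and one of the following holds:
\begin{itemize}
\item[(a)] $\vartheta+\omega<\pi$;
\item[(b)] $\vartheta+\omega/2<\pi$, and $\omega P(t)\le2e^{\alpha t}(1-\cos\omega t)$ on $(0,1]$.
\end{itemize}
\end{definition}

\begin{lemma}[Second variation]
\label{lem:second}
For an admissible pair, every perturbation $w:[0,1]\to\R^n$ satisfies $Q(w)\le0$.
\end{lemma}

\begin{proof}
It suffices to treat a real-valued $w$. Put $\phi=w^2/P$, $p=\dot P/P$ and $\eta=\dot w-pw$. We have $P=\omega t^2/2+O(t^3)$, $w=O(t^2)$ and $\dot w=O(t)$. Hence $\phi$ is a perturbation, and $\eta$ is Lipschitz with $\eta(0)=0$. Differentiation gives, almost everywhere,
\begin{gather*}
w^2=P\phi,\qquad 2w\dot w=\dot P\phi+P\dot\phi,\qquad \dot w^2-\dot P\dot\phi=\eta^2,\\
2\dot w\ddot w-\ddot P\dot\phi-\dot P\ddot\phi=2\eta\dot\eta,\qquad
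\ddot w^2-\ddot P\ddot\phi=(\dot\eta+p\eta)^2-2\frac{\ddot P}{P}\eta^2.
\end{gather*}
Write $\eta=e^{\alpha t}\xi$ and note that $\ddot P-\alpha\dot P=\omega e^{\alpha t}\cos\omega t$. The five identities then yield
\begin{align*}
c(w,\dot w)-c(P,\dot P\,;\phi,\dot\phi)&=-\sigma\eta^2,\\
c(\dot w,\ddot w)-c(\dot P,\ddot P\,;\dot\phi,\ddot\phi)&=-e^{2\alpha t}H,
\end{align*}
where
\[
H=\sigma\Big[(\dot\xi+p\xi)^2-\Big(\omega^2+\frac{2\omega e^{\alpha t}\cos\omega t}{P}\Big)\xi^2\Big]+2\cos\vartheta\;\xi\dot\xi.
\]
Lemma~\ref{lem:first} gives $Q(P,\phi)=Q(X,i\phi)=-C\phi(1)\im N\le0$. Therefore
\begin{equation}
Q(w)\le-\int_0^1\big(h(1)-h\big)H\,dt.
\label{eq:QH}
\end{equation}

For any differentiable $g$, the inequality $(\dot\xi+p\xi)^2\ge2g\xi(\dot\xi+p\xi)-g^2\xi^2$ implies
\begin{gather*}
H\ge\frac d{dt}\big[(\cos\vartheta+\sigma g)\xi^2\big]+\sigma R\,\xi^2,\\
R=-\dot g-g^2-\omega^2+\frac{2e^{\alpha t}}{P}\big(g\sin\omega t-\omega\cos\omega t\big).
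\end{gather*}
We take $g=\omega\cot(\kappa\omega t)$, with $\kappa=1$ in case (a) and $\kappa=\frac12$ in case (b). In case (a) we get $R=0$. In case (b) we get
\[
R=\frac{2\omega e^{\alpha t}}{P}-\frac{\omega^2}{1-\cos\omega t}\ge0.
\]
In both cases $\cos\vartheta+\sigma g=\sin(\vartheta+\kappa\omega t)/\sin(\kappa\omega t)>0$ on $(0,1]$. Since $g\xi^2=O(t)$ and $h(1)-h$ vanishes at $t=1$, integration by parts gives
\[
\int_0^1\big(h(1)-h\big)H\,dt\ge\int_0^1\dot h\,(\cos\vartheta+\sigma g)\,\xi^2\,dt\ge0.
\]
Together with~\eqref{eq:QH}, this proves the lemma. \qed
\end{proof}

Each admissible pair now provides one half-plane containing the error.

\begin{proposition}
\label{prop:half}
Let $f\in\F$ and $v=f(u)\ne0$. Write $\varepsilon_f(u)=(\re\zeta)v+(\im\zeta)v'$ with $\zeta\in\CC$, $v'\perp v$ and $\|v'\|=\|v\|$. Then every admissible pair satisfies
\[
\ip N\zeta\le\ip N{\psi(z)}.
\]
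\end{proposition}

\begin{proof}
Identify $v/\|v\|$ and $v'/\|v\|$ with $1$ and $i$, and let $x$ be the curve in~\eqref{eq:constraints}. Then $w=x-X$ is a perturbation with $w(1)=\zeta-\psi(z)$. Its components orthogonal to the plane do not contribute to $Q(X,w)$. We have $Q(X)=0$, and $Q(x)\ge0$ because the weights are nonnegative. By Lemmas~\ref{lem:first} and~\ref{lem:second},
\[
0\le Q(x)=2Q(X,w)+Q(w)\le-2C\ip N{\zeta-\psi(z)},
\]
which is the claim. \qed
\end{proof}

\subsection{The optimal error set}
\label{sec:set}

It remains to show that admissible pairs supply every direction $N$. Let $\theta_0=\arccos\frac{\mu-\tau}{L}\in[0,\pi)$ and $z_0=\tau+Le^{i\theta_0}$. We move $(z,\vartheta)$ along the upper boundary of $D$ in three stages:
\begin{enumerate}
\item $z$ goes vertically from $\mu$ to $z_0$, with $\vartheta=0$;
\item $z=z_0$, and $\vartheta$ goes from $0$ to $\theta_0$;
\item $z=\tau+Le^{i\vartheta}$, and $\vartheta$ goes from $\theta_0$ to $\pi$.
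\end{enumerate}
The first two stages are absent if $\mu=\tau+L$. We have $\omega>0$ except at the two ends of this path.

\begin{lemma}
\label{lem:path}
Under Assumption~\ref{ass}, the path has a closed initial portion $\Gamma$ on which $N\ne0$ and $\arg N$ varies continuously from $0$ to $\pi$, and all of whose interior points are admissible pairs.
\end{lemma}

\begin{proof}
Suppose first that $L\le1$, and let $\Gamma$ be the whole path. At an interior point, put $\theta=\arg(z-\tau)\in(0,\pi)$. Then $\vartheta\le\theta$ and $\omega\le\sin\theta<\pi-\theta$, so (a) holds. As $\omega<\pi$, the functions $S$ and $P$ are positive and $\arg\psi'(z)\in(0,\omega)$. Hence $\im N>0$. At the two ends, $N$ equals $\psi'(\mu)>0$ and $-\psi'(\tau-L)<0$.

Suppose now that $\tau\ge0$ and $\mu\ge0$. Let $b(t)=te^{\alpha t}$. For $\alpha\ge-2$ and $0<\omega\le2\pi$,
\[
\im\big(e^{-i\omega/2}\psi'(z)\big)=\int_0^{1/2}\big(b(\tfrac12+s)-b(\tfrac12-s)\big)\sin\omega s\,ds>0,
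\]
because $\frac{1+2s}{1-2s}>e^{4s}\ge e^{-2\alpha s}$. On the region $\alpha\ge-2$, $0\le\omega\le2\pi$, the function $\psi'$ is therefore nonzero. It has there a continuous argument $\chi$, with $\chi=0$ for $\omega=0$ and $\chi>\omega/2$ for $\omega>0$.

Let $\Gamma$ end at the first point where $\vartheta+\chi=\pi$, or $\omega=2\pi$, or $\alpha=-2$. Such a point exists because the path ends with $\vartheta=\pi$. At the points of $\Gamma$ with $\omega>0$,
\begin{equation}
0<\vartheta+\omega/2<\vartheta+\chi\le\pi.
\label{eq:angles}
\end{equation}
This rules out $\omega=2\pi$, and it gives $\im N\ge0$ and the first half of (b). We check the other conditions at these points according to the sign of $\alpha$.

\emph{Case $\alpha\ge0$.} Integration by parts gives
\[
\omega S(t)\ge e^{-\alpha t}(1-\cos\omega t)>0,\qquad \omega P(t)\le e^{\alpha t}(1-\cos\omega t)
\]
on $(0,1]$. The function $P$ increases up to $t_1=\pi/\omega$ and then decreases on $[t_1,1]$. To see that $P>0$, we only need $P(1)>0$ when $t_1<1$. In that case
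\[
t_1P(1)-\im\psi'(z)=\int_0^1(t_1-t)\dot P\,dt>0,
\]
and $\im\psi'(z)\ge0$ because $0<\chi\le\pi$.

\emph{Case $\alpha<0$.} Since $\mu\ge0$, the point lies in the third stage. Since $\tau\ge0$, we have $\vartheta=\arg(z-\tau)\ge\arg z>\pi/2$. Then~\eqref{eq:angles} gives $\omega<\pi$, so $S$ and $P$ are positive. It also gives $0<\arg z+\chi\le\pi$. As $z\psi'(z)=e^z-X(1)$, it follows that
\begin{equation}
\dot P(1)-P(1)=\im\big(z\psi'(z)\big)\ge0.
\label{eq:PP}
\end{equation}
The derivative of $t\dot P-P$ is $t|z|e^{\alpha t}\sin(\omega t+\arg z)$. On $(0,1]$ it is initially positive and changes sign at most once. By~\eqref{eq:PP}, we conclude that $P\le t\dot P$ on $[0,1]$. Using $\omega t/2\le\tan(\omega t/2)$, we obtain
\[
\omega P\le\omega te^{\alpha t}\sin\omega t\le2e^{\alpha t}(1-\cos\omega t),
\]
which completes (b). Furthermore, $\sin\omega t\ge t\sin\omega$ and~\eqref{eq:PP} give
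\[
1\ge\frac{P(1)}{\dot P(1)}\ge\int_0^1te^{-\alpha(1-t)}\,dt.
\]
At $\alpha=-2$ the last integral equals $(e^2-3)/4>1$. Hence $\alpha$ stays bounded away from $-2$ on $\Gamma$.

So $\Gamma$ ends at a point where $\arg N=\vartheta+\chi=\pi$. \qed
\end{proof}

We can now solve Problem~\ref{pb:error}.

\begin{theorem}[Optimal error set]
\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(i)] For all $f\in\F$ and $u\in\R^n$, we have $\varepsilon_f(u)\in K\odot f(u)$. In particular,
\[
\mathcal R_\varepsilon(\Xin)\subseteq\Omega^\star_\varepsilon(\Xin):=\bigcup_{u\in\Xin}K\odot f(u).
\]
\item[(ii)] For every $v$, we have $\conv\E(v)=K\odot v$.
\item[(iii)] If $L\le1$, then $\psi(D)=K$, and $\E(v)=K\odot v$ for every $v$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The case $f(u)=0$ is trivial. Otherwise let $\zeta$ be as in Proposition~\ref{prop:half}. Let $K_\Gamma\subseteq K$ be the convex hull of the points $\psi(z)$ and $\psi(\bar z)$ with $z$ on $\Gamma$. By Lemma~\ref{lem:path}, each $\beta\in(0,\pi)$ equals $\arg N$ for an admissible pair on $\Gamma$. Therefore
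\[
\ip{e^{i\beta}}{\zeta}\le\max_{k\in K_\Gamma}\ip{e^{i\beta}}{k}.
\]
Replacing $v'$ by $-v'$ gives the same inequality for $\bar\zeta$, that is, for $\zeta$ and $\beta\in(-\pi,0)$. By continuity it holds for all $\beta$. Since $K_\Gamma$ is compact and convex, $\zeta\in K_\Gamma\subseteq K$. Applied to the fields~\eqref{eq:affine}, this also shows that $K=K_\Gamma$.

(ii) This follows from (i) and~\eqref{eq:inner}.

(iii) Here $\Gamma$ is the whole path. Proposition~\ref{prop:half}, applied to the fields~\eqref{eq:affine}, shows that for each $z\in\partial D$ with $\omega>0$ the point $\psi(z)$ maximizes a nonzero linear form on $K$. By symmetry and continuity, $\psi(\partial D)\subseteq\partial K$. Since $\psi$ is an open map, $\psi(D)\cap\operatorname{int}K=\psi(\operatorname{int}D)$. This set is nonempty, open, and relatively closed in the connected set $\operatorname{int}K$, so it equals $\operatorname{int}K$. Taking closures gives $\psi(D)=K$, and we conclude by (i) and~\eqref{eq:inner}. \qed
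\end{proof}

\begin{remark}
\label{rem:local}
The proof of (i) uses~\eqref{eq:class} only for points of the trajectory, so local constants suffice. Also, the theorem applies to $tf$ for $0<t\le1$, with constants $(t\tau,tL,t\mu)$, and thus encloses $\Phi(t,u)$. A region where local constants hold can then be validated by a first-exit argument, as in Section~\ref{sec:num}.
\end{remark}

\subsection{Several residual blocks}
\label{sec:deep}

For $\tau=0$, the radius of the error set is given by a maximum over a segment. Define
\[
r(L,\mu)=\max\Big\{|\psi(\mu+i\omega)|\ \Big|\ 0\le\omega\le\sqrt{L^2-\mu^2}\Big\}.
\]

\begin{lemma}
\label{lem:radius}
If $\tau=0$ and Assumption~\ref{ass} holds, then $\max_{k\in K}|k|=r(L,\mu)$.
\end{lemma}

\begin{proof}
We have $K=K_\Gamma$, and $\re z=\mu$ up to the start of the third stage. It thus suffices to show that $|\psi|$ decreases along the part of $\Gamma$ in the third stage. At its interior points, $\dot P(1)-P(1)=L\im N\ge0$ and $P(1)>0$. So $\sin\omega>0$, and $\omega<\pi$. The integral formulas for $\psi$ and $\psi'$, symmetrized in the two variables, give
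\begin{align*}
\frac d{d\vartheta}|\psi(Le^{i\vartheta})|^2&=-2\im\big(\overline{\psi(z)}\,z\psi'(z)\big)\\
&=-L^2\int_0^1\!\!\int_0^1(t-s)\,e^{\alpha(t+s)}\sin\big(\omega(t-s)\big)\,ds\,dt,
\end{align*}
which is negative. \qed
\end{proof}

Consider now a ResNet with $m$ blocks, $y_0=u$ and $y_k=y_{k-1}+f_k(y_{k-1})$. Its neural ODE has the depth-dependent field $\dot x=mf_k(x)$ for $\frac{k-1}m\le t<\frac km$, with $x(0)=u$. By Lemma~\ref{lem:radius}, a single affine block both creates the largest error and amplifies earlier errors at the largest rate. This makes the usual accumulation of errors sharp.

\begin{theorem}[Several blocks]
\label{thm:deep}
Let $f_k\in\F(0,L_k,\mu_k)$, where for each $k$ either $L_k\le1$ or $\mu_k\ge0$. Then
\[
\|x(1)-y_m\|\le\sum_{k=1}^m r(L_k,\mu_k)\,e^{\mu_{k+1}+\dots+\mu_m}\,\|y_k-y_{k-1}\|.
\]
For all such constants and all prescribed values of $\|y_k-y_{k-1}\|$, equality holds for some affine blocks.
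\end{theorem}

\begin{proof}
Let $\Phi_k$ be the time-one flow of $f_k$. It is $e^{\mu_k}$-Lipschitz by~\eqref{eq:class} and Gr\"onwall's inequality. The errors $\delta_k=x(k/m)-y_k$ satisfy $\delta_0=0$ and
\[
\delta_k=\Phi_k(y_{k-1}+\delta_{k-1})-\Phi_k(y_{k-1})+\varepsilon_{f_k}(y_{k-1}).
\]
Theorem~\ref{thm:main} and Lemma~\ref{lem:radius} give $\|\delta_k\|\le e^{\mu_k}\|\delta_{k-1}\|+r(L_k,\mu_k)\|y_k-y_{k-1}\|$, and the bound follows by induction.

For equality, work in a fixed plane identified with $\CC$. Choose $z_k=\mu_k+i\omega_k$ attaining $r(L_k,\mu_k)$, and set $f_k(x)=v_k+M_{z_k}(x-y_{k-1})$ with $v_k\in\CC$ of the prescribed length. Then $\delta_k=e^{z_k}\delta_{k-1}+\psi(z_k)v_k$. We choose the direction of $v_k$ so that the two terms point the same way. \qed
\end{proof}

\subsection{Comparison with earlier bounds}
\label{sec:compare}

Let $\tau=0$. The classical defect estimate~\cite[Sect.~I.10]{hairer} uses the same data as Theorem~\ref{thm:main}. It gives the ball of radius $L\|f(u)\|\int_0^1(1-t)e^{\mu t}dt$. By the triangle inequality in the integral formula for $\psi$, our radius is strictly smaller whenever $\mu<L$. For $\mu=L$ the radii agree, but our set is smaller. For example, when $\mu=L=1$ and $\|f(u)\|=1$, the ball has radius about $0.718$. Our set extends from about $-0.368$ to $0.718$ along $f(u)$, and to about $0.571$ in each orthogonal direction.

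For $\mu\ge0$, the set in~\cite[Theorem~1]{sayed} has radius at least $\frac12Le^\mu\|f(u)\|$ for the field~\eqref{eq:affine} with $z=z_0$, even if the tube is computed exactly. In contrast, $r(L,\mu)$ stays bounded as $L\to\infty$. Table~\ref{tab} shows the dissipative case, where $r(L,0)\le\sup_\omega|\psi(i\omega)|\approx1.2596$.

\begin{table}[htb]
\centering
\caption{Worst-case radius of each enclosure for $\tau=\mu=0$ and $\|f(u)\|=1$. The first row uses the form of the bound given in~\cite{sayed}.}
\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llccc}
\toprule
Method & Radius & $L=2$ & $L=4$ & $L=100$\\
\midrule
Sander et al.~\cite{sander} & $(e^L-1)/2$ & $3.19$ & $26.8$ & $>10^{43}$\\
Guaranteed Euler~\cite{lecoent,jerray} & $L\sqrt{2e-5}$ & $1.32$ & $2.64$ & $66.1$\\
Sayed et al.~\cite{sayed}; defect estimate & $L/2$ & $1$ & $2$ & $50$\\
Speed bound $\|\dot x\|\le\|f(u)\|$ & $2$ & $2$ & $2$ & $2$\\
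Theorem~\ref{thm:main} (attained) & $r(L,0)$ & $0.894$ & $1.259$ & $1.260$\\
\bottomrule
\end{tabular}
\end{table}

Our optimality is relative to the data $(\tau,L,\mu,f(u))$. For a particular network a tube carries further information, and it can give a smaller set. The two can be combined through the integral form of Taylor's formula.

\begin{corollary}
\label{cor:tube}
Let $f$ be continuously differentiable and satisfy~\eqref{eq:class} on the reachable tube, under Assumption~\ref{ass}. Let $0=t_0<\dots<t_J=1$, and let $\Omega_j$ be a compact set containing $\frac12f'(x)f(x)$ for all $x\in\Phi([t_{j-1},t_j],\Xin)$. With $\gamma_j=(1-t_{j-1})^2-(1-t_j)^2$,
\[
\mathcal R_\varepsilon(\Xin)\subseteq\Omega_\varepsilon^\star(\Xin)\cap\sum_{j=1}^J\gamma_j\conv\Omega_j\subseteq\conv\bigcup_{j=1}^J\Omega_j.
\]
\end{corollary}

\begin{proof}
Along the solution of~\eqref{eq:ode}, $\varepsilon_f(u)=\int_0^1\frac12f'(x(t))f(x(t))\,2(1-t)\,dt$. The probability measure $2(1-t)dt$ gives mass $\gamma_j$ to $[t_{j-1},t_j]$. Together with Theorem~\ref{thm:main} and Remark~\ref{rem:local}, this proves the first inclusion. The second holds because $\sum_j\gamma_j=1$. \qed
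\end{proof}

The right-hand side is the convex hull of the enclosure in~\cite[Theorem~1]{sayed}. Suitable constants always exist on a compact tube, so the corollary recovers that theorem for convex enclosures.

\begin{remark}
The convex hull cannot be dropped, because the Lagrange remainder used in~\cite{sayed} holds only one coordinate at a time. For $f(x)=ix$ on $\CC$ and $u=1$, we have $|\frac12f'f|=\frac12$ on the whole tube, whereas $|\varepsilon_f(u)|=|\psi(i)|<\frac12$. The experiments of~\cite{sayed} use an interval hull and are not affected.
\end{remark}

\subsection{Verification proxy}

We turn to Problem~\ref{pb:verif}, for a safe set $\mathcal X_s=\{y\mid\ip{a_j}{y}\le b_j\text{ for all }j\}$. The maximum of $\ip a\cdot$ over $K\odot v$ is
\[
\rho(a,v)=\max_{z\in\partial D}\Big(\ip av\re\psi(z)+\sqrt{\|a\|^2\|v\|^2-\ip av^2}\;\im\psi(z)\Big),
\]
where the maximum principle allows the restriction to $\partial D$. This is a one-dimensional maximization for every $n$. The function $\rho$ is convex in $a$ and symmetric in its arguments, hence convex in $v$. If the set $\Omega$ in Algorithm~\ref{alg} is a polytope, it therefore suffices to test its vertices.

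\begin{algorithm}[htb]
\caption{Verification of a neural ODE from its ResNet, without a tube}
\label{alg}
\textbf{Input}: $f\in\F(\tau,L,\mu)$ under Assumption~\ref{ass}, and the sets $\Xin$ and $\mathcal X_s$.\\
\textbf{Output}: \textbf{Safe} or \textbf{Unknown}.
\begin{algorithmic}[1]
\STATE compute a set $\Omega\supseteq\{(u+f(u),f(u))\mid u\in\Xin\}$;
\IF{$\ip{a_j}{y}+\rho(a_j,v)\le b_j$ for all $j$ and all $(y,v)\in\Omega$}
\STATE return \textbf{Safe}
\ELSE
\STATE return \textbf{Unknown}
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Soundness and optimality]
\label{thm:sound}
If Algorithm~\ref{alg} returns \textbf{Safe}, then $\Phi(1,\Xin)\subseteq\mathcal X_s$. If its test fails at $(u+f(u),f(u))$, then there is $\tilde f\in\F$ whose ResNet has the same output at $u$ and whose neural ODE maps $u$ outside $\mathcal X_s$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(i). For the second, $\rho(a_j,f(u))$ is attained at a point of $\psi(D)\odot f(u)$. By~\eqref{eq:inner}, this point is the error of some $\tilde f\in\F$ with $\tilde f(u)=f(u)$. \qed
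\end{proof}

As in~\cite{sayed}, the roles of the models can be exchanged, since the ResNet outputs lie in the Minkowski sum of $\Phi(1,\Xin)$ and $-\Omega^\star_\varepsilon(\Xin)$.

\section{Numerical illustration}
\label{sec:num}

\subsection{System description}

We take the fixed-point attractor benchmark~\cite{musau} with the data printed in~\cite{sayed}. Its state is $x\in\R^5$, and
\begin{gather*}
\dot x=-10^{-6}x+\begin{pmatrix}A\\BA\end{pmatrix}\tanh(x_{3:5}),\\
A=\begin{pmatrix}-1.20327&-0.07202&-0.93635\\1.18810&-1.50015&0.93519\end{pmatrix},\quad
B=\begin{pmatrix}1.21464&-0.10502\\0.12023&0.19387\\-1.36695&0.12201\end{pmatrix}.
\end{gather*}
The input set is the rounded box given there,
\[
\Xin=[0.45,0.55]\times[0.72,0.88]\times[0.47,0.58]\times[0.19,0.24]\times[-0.64,-0.53],
\]
and the property is $x_{1:2}(1)\in\mathcal X_s=[0.2,0.6]\times[0.3,0.85]$.

The weight matrix has $\infty$-norm below $3.63$, so $\|x(t)\|_\infty<4.6$ on $[0,1]$. By Gr\"onwall's inequality, dropping the term $-10^{-6}x$ moves each output coordinate by less than $10^{-4}$. Without that term, $x_{1:2}=u_{1:2}+q$ and $x_{3:5}=u_{3:5}+Bq$, where
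\[
\dot q=F(q)=A\tanh(u_{3:5}+Bq),\qquad q(0)=0.
\]
We apply Theorem~\ref{thm:main} to this planar neural ODE, in the Euclidean norm.

\subsection{Computing the error set}

The residual $v=F(0)$ is linear in $\tanh(u_{3:5})$. Evaluating it at the eight vertices gives
\[
v\in[-0.192,-0.011]\times[-0.361,-0.114],\qquad\|v\|\le0.362.
\]
For $q$ in the box $\mathcal B=[-0.3,0.09]\times[-0.46,0.01]$, we have $x_3\in[0.10,0.74]$, $x_4\in[0.06,0.26]$, $x_5<0$ and $x_3+x_5\in[-0.192,0.096]$. Put $d_j=\tanh'(x_j)$. The function $\tanh'$ is even, and on $[0,\infty)$ its slope lies in $[-0.77,0]$. Hence
\[
d_3\in[0.6,1],\qquad d_4\in[0.93,1],\qquad d_3-d_5\in[-0.074,0.148].
\]
The Jacobian $F'=A\operatorname{diag}(d_3,d_4,d_5)B$ is linear in these three quantities, and interval evaluation gives
\[
F'(q)\in\begin{pmatrix}[-0.380,-0.020]&[-0.016,0.017]\\ [-0.177,0.187]&[-0.319,-0.268]\end{pmatrix}.
\]
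The Frobenius norm of $F'+0.2I$ is thus below $0.29$. So~\eqref{eq:class} holds on $\mathcal B$ with $(\tau,L,\mu)=(-0.2,0.29,0.09)$.

For $z\in D$ and $0\le t\le1$, we have $|\psi(tz)|\le0.49\int_0^1(1-s)e^{0.09s}ds<0.26$. By Remark~\ref{rem:local}, $\|q(t)-tv\|\le0.095\,t$ up to the first exit from $\mathcal B$. This places $q(t)$ in the interior of $\mathcal B$, so no exit occurs, and the error lies in $K\odot v$.

\subsection{Safety verification}

All derivatives of $\psi$ are positive on the real axis. Hence $|\psi(z)-\psi(-0.2)|\le\psi(0.09)-\psi(-0.2)$ on $D$, and $K$ lies in the disc of center $-0.094$ and radius $0.141$. After restoring the dropped term, each coordinate of $x_{1:2}(1)$ is within $0.052$ of that of $u_{1:2}+0.906\,v$. Therefore
\[
x_{1:2}(1)\in[0.224,0.593]\times[0.340,0.829]\subset\mathcal X_s,
\]
and the property is certified without any reachability toolbox.

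The position of the error set matters here. The smallest ball centered at the origin that contains it has radius up to about $0.076$. The second ResNet output can be as low as about $0.359$, so such a ball would not certify the property. The tube-based bound $0.064$ reported in~\cite{sayed} is somewhat smaller than this radius, and the gain on this example is that no tube has to be computed.

\section{Conclusion}
\label{sec:concl}

We have determined the smallest convex set containing the error between a neural ODE and its ResNet, given the residual at the input and Lipschitz data satisfying Assumption~\ref{ass}. Its extreme points come from planar spirals, so nonlinearity and dimension do not enlarge it. The result covers ReLU networks, gives the sharp bound for several blocks, and removes the reachable tube from the verification proxy of~\cite{sayed}.

Three questions remain open. For $L>1$ we have identified the convex hull of $\E(v)$ but not the set itself. For $L>1$ with $\tau<0$ or $\mu<0$, our enclosure applies after enlarging the class, and it may then be suboptimal. Finally, the equality case of Theorem~\ref{thm:deep} uses different blocks, and shared weights may allow a smaller bound.

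\begin{thebibliography}{99}

\bibitem{behrmann}
Behrmann, J., Grathwohl, W., Chen, R.T.Q., Duvenaud, D., Jacobsen, J.H.: Invertible residual networks. In: ICML (2019)

\bibitem{chen}
Chen, R.T.Q., Rubanova, Y., Bettencourt, J., Duvenaud, D.: Neural ordinary differential equations. In: NeurIPS (2018)

\bibitem{drori}
Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. \textbf{145}, 451--482 (2014)

\bibitem{fazlyab}
Fazlyab, M., Robey, A., Hassani, H., Morari, M., Pappas, G.J.: Efficient and accurate estimation of Lipschitz constants for deep neural networks. In: NeurIPS (2019)

\bibitem{hairer}
Hairer, E., N{\o}rsett, S.P., Wanner, G.: Solving Ordinary Differential Equations I: Nonstiff Problems, 2nd edn. Springer (1993)

\bibitem{he}
He, K., Zhang, X., Ren, S., Sun, J.: Deep residual learning for image recognition. In: CVPR (2016)

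\bibitem{jerray}
Jerray, J., Fribourg, L.: Constructing invariant tori using guaranteed Euler method. arXiv:2106.04251 (2021)

\bibitem{kuehn}
Kuehn, C., Kuntz, S.V., W\"ohrer, T.: Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591 (2026)

\bibitem{lecoent}
Le Co\"ent, A., De Vuyst, F., Chamoin, L., Fribourg, L.: Control synthesis of nonlinear sampled switched systems using Euler's method. In: SNR 2017. EPTCS, vol. 247, pp. 18--33 (2017)

\bibitem{musau}
Musau, P., Johnson, T.T.: Continuous-time recurrent neural networks (benchmark proposal). In: ARCH (2018)

\bibitem{neumann}
von Neumann, J.: Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes. Math. Nachr. \textbf{4}, 258--281 (1951)

\bibitem{ryu}
Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graph: nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788 (2019)

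\bibitem{sander}
Sander, M.E., Ablin, P., Peyr\'e, G.: Do residual neural networks discretize neural ordinary differential equations? In: NeurIPS (2022). arXiv:2205.14612

\bibitem{sayed}
Sayed, A.S., Meyer, P.J., Ghazel, M.: Bridging neural ODE and ResNet: a formal error bound for safety verification. arXiv:2506.03227 (2025)

\bibitem{yorke}
Yorke, J.A.: Periods of periodic solutions and the Lipschitz constant. Proc. Amer. Math. Soc. \textbf{22}, 509--512 (1969)

\end{thebibliography}
\end{document}
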